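# Online Learning Without Uniform Convergence: Optimal Regret for Arbitrary Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic adversarial online learning with an arbitrary concept class and an arbitrary bounded loss. Our main result bounds the optimal regret by a universal constant times
$$\int_0^1\min\Big\{T,\sqrt{T\,\mathrm{SM}_\gamma/\gamma}\Big\}\,d\gamma ,$$
where $\mathrm{SM}_\gamma$ is the sequential minimax dimension of Raman, Subedi, and Tewari (2025). This integral is optimal, up to a universal constant, for every growth profile of the dimension. When $\mathrm{SM}_\gamma=O(\gamma^{-p})$, it improves the known rate $\tilde O(T^{(p+1)/(p+2)})$ to $O(\sqrt T)$ for $p<1$ and to $O(T^{p/(p+1)})$ for $p>1$. We also introduce an episodic Littlestone dimension, which characterizes the problems with optimal regret $\Theta(T^\alpha)$ for each $\alpha\in(1/2,1)$. For zero-one valued losses, we show that in this range agnostic learning is no harder than realizable learning.

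Our algorithm is a form of chaining that requires no uniform convergence. Its experts run realizable learners on random subsequences, and coarse experts tell finer ones which rounds are worth sampling.

## 1. Introduction

Many prediction problems can be learned online even though their losses satisfy no uniform law of large numbers. Examples include classification with infinitely many labels, prediction with several correct answers, and posting prices to buyers.

When uniform convergence does govern learning, the optimal regret is well understood. For binary classification it is $\Theta(\sqrt{\mathrm LT})$, where $\mathrm L$ is the Littlestone dimension (Ben-David, Pál, and Shalev-Shwartz, 2009; Alon et al., 2021). For regression with the absolute loss, it is bounded by a Dudley-type integral of the sequential fat-shattering dimension (Rakhlin, Sridharan, and Tewari, 2015; Block, Dagan, and Rakhlin, 2021). If that dimension grows as $\gamma^{-p}$, the regret has order $\sqrt T$ for $p<2$ and $T^{1-1/p}$ for $p>2$.

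Hanneke, Moran, Raman, Subedi, and Tewari (2023) showed that online learnability extends beyond uniform convergence. They proved that a finite Littlestone dimension suffices for agnostic multiclass learning with any label space, although the sequential Rademacher complexity need not vanish. Ashkezari and Ben-David (2026) recently removed the logarithm from their bound. Raman, Subedi, and Tewari (2024, 2025) extended the qualitative characterization, first to set-valued feedback and then to every bounded loss.

The quantitative theory has lagged behind. The general upper and lower bounds differ by a power of $T$, because the upper bound uses only one scale. The usual way to use many scales is to apply chaining to a uniform convergence bound, and here there is none. In this work we find the correct multiscale bound. It differs from Dudley's integral: the transition away from $\sqrt T$ occurs at $p=1$.

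### 1.1 Setting and Summary of Results

Let $\mathcal X,\mathcal Y,\mathcal Z$ be non-empty sets of *instances*, *labels*, and *predictions*. A *problem* consists of a non-empty class $\mathbb H\subseteq\mathcal Z^{\mathcal X}$ and a loss $\ell:\mathcal Z\times\mathcal Y\to[0,1]$. We assume nothing else about it.

Let $\Pi(\mathcal Z)$ be the set of finitely supported distributions on $\mathcal Z$, and extend $\ell$ to it by taking expectations. An *algorithm* is a map $\mathbb A:(\mathcal X\times\mathcal Y)^*\times\mathcal X\to\Pi(\mathcal Z)$. Writing $p_t$ for its output on round $t$, the optimal regret is
$$R_T=\inf_{\mathbb A}\ \sup_{n\le T}\ \sup_{(x_t,y_t)_{t\le n}}\ \sup_{h\in\mathbb H}\ \sum_{t=1}^n\big(\ell(p_t,y_t)-\ell(h(x_t),y_t)\big).$$
We let the adversary stop early so that $R_T$ is monotone in $T$.

The parameter that characterizes learnability is the sequential minimax dimension $\mathrm{SM}_\gamma=\mathrm{SM}_\gamma(\mathbb H)$ (Definition 4). Raman et al. (2025) proved that, up to constants,
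$$\sup_\gamma\ \gamma\min\{T,\mathrm{SM}_\gamma\}\ \lesssim\ R_T\ \lesssim\ \inf_\gamma\Big\{1+\gamma T+\mathrm{SM}_\gamma+\sqrt{\mathrm{SM}_\gamma\,T\log T}\Big\}.\tag{1}$$
This leaves the following question.

> *What is the optimal regret of online learning when uniform convergence is not available?*

For a nonincreasing function $d:(0,1]\to[0,\infty]$, define
$$J_T(d)=\int_0^1\min\Big\{T,\sqrt{T\,d(\gamma)/\gamma}\Big\}\,d\gamma .$$
Throughout, $C$ denotes a universal constant whose value may change.

**Theorem 1 (Main Result).** *Every problem satisfies $R_T\le C\,J_T(\mathrm{SM})$ for all $T$. Conversely, for every nonincreasing $d:(0,1]\to\mathbb N\cup\{0\}$, there is a problem with $\mathrm{SM}_\gamma\le d(\gamma)$ for all $\gamma$ and $R_T\ge J_T(d)/64$ for all $T$.*

For $d(\gamma)=\gamma^{-p}$, the upper bound in (1) is $\tilde O(T^{(p+1)/(p+2)})$, whereas
$$J_T(d)=\begin{cases}\Theta(\sqrt T)&p<1,\\ \Theta(\sqrt T\log T)&p=1,\\ \Theta(T^{p/(p+1)})&p>1.\end{cases}$$
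In multiclass classification $\mathrm{SM}_\gamma\le \mathrm L$, so the optimal $O(\sqrt{\mathrm LT})$ bound is the case of constant $d$. The new exponent also occurs in natural problems. For instance, linear pricing in Hilbert space has regret $\Theta(T^{2/3})$ (Example 1).

Theorem 1 extracts all the upper-bound information in the sequential minimax dimension. However, two problems can have dimensions of the same order and polynomially different regrets. To determine the regret of a given problem, we introduce the *episodic Littlestone dimension* $\mathrm{EL}_\gamma$ (Definition 5). It is the weighted depth of a tree of version spaces in which each node may last up to $1/\gamma$ rounds.

**Theorem 2.** *Every problem satisfies*
$$\sup_{\gamma\in(0,1]}\min\{\mathrm{EL}_\gamma,\lfloor\gamma T\rfloor\}\ \le\ R_T\ \le\ C\,J_T(1+\mathrm{EL}).$$
*Consequently, for every $p>1$, we have $R_T=\Theta(T^{p/(p+1)})$ if and only if $\mathrm{EL}_\gamma=\Theta(\gamma^{-p})$ as $\gamma\to0$. The same equivalence holds with $O$ in place of $\Theta$.*

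For losses with values in $\{0,1\}$, the realizable case itself gives the answer. Such losses include multiclass and list classification, and learning with multiple correct answers (Raman et al., 2024; Pour, Mansouri, and Ben-David, 2026). Call a sequence *realizable* if some $h\in\mathbb H$ has zero loss on it. Let $M_n$ be the minimax total loss on realizable sequences of length at most $n$.

**Theorem 3.** *Every problem with a $\{0,1\}$-valued loss satisfies*
$$M_T\ \le\ R_T\ \le\ C\sqrt T\Big(1+\sum_{n=1}^T\frac{M_n}{n^{3/2}}\Big).$$
*In particular, if $M_T=\Theta(T^\alpha)$, then $R_T=O(\sqrt T)$ for $\alpha<1/2$, and $R_T=\Theta(M_T)$ for $\alpha>1/2$.*

The three upper bounds follow from one chaining lemma, and the proofs use several earlier ideas.

- Experts that update only on a subsequence, and approximate a concept from one side, are due to Hanneke et al. (2023).
- Fractional covers are due to Alon et al. (2021).
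- Ashkezari and Ben-David (2026) introduced one-sided fractional covers. They also observed that an expert which often beats a concept must already have small regret against it.
- Hierarchies of aggregation algorithms appear in Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). Han et al. (2020) used such a hierarchy with one-sided approximations for first-price auctions.

The new ingredients are a chaining lemma valid for every loss, and covers that lose no logarithmic factor at any scale. In the covers behind Theorems 1 and 3, each expert samples rounds by comparing itself with a coarser expert, so the identity of the informative rounds is cheap to specify. We make no claim of computational efficiency.

For an individual problem, our results do not separate the rates at or below $\sqrt T$, where the curvature of the loss matters.

**Open Problem 1.** *Is there a tree dimension that characterizes the problems with $R_T=\Theta(T^\alpha)$ for $\alpha\le1/2$?*

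## 2. Definitions

We write $u_+=\max\{u,0\}$, $u_-=\max\{-u,0\}$, and $[n]=\{1,\dots,n\}$. On a given sequence, $\ell_t(f)$ is the loss on round $t$ of an algorithm or concept $f$.

Informally, $\mathrm{SM}_\gamma$ is the number of rounds for which an adversary can make a single concept beat the learner by $\gamma$ on every round. For $V\subseteq\mathbb H$, let
$$V^\gamma_{x,p,y}=\{h\in V:\ell(h(x),y)\le\ell(p,y)-\gamma\}.$$

**Definition 4 (Raman et al., 2025).** Set $\mathrm{SM}_\gamma(\emptyset)=-1$, and declare $\mathrm{SM}_\gamma(V)\ge0$ for non-empty $V$. For $k\ge0$, declare $\mathrm{SM}_\gamma(V)\ge k+1$ if there is an $x$ such that for every $p\in\Pi(\mathcal Z)$ some $y$ satisfies $\mathrm{SM}_\gamma(V^\gamma_{x,p,y})\ge k$. The *sequential minimax dimension* is the supremum of these lower bounds.

A *$\gamma$-episode* is a play of at most $1/\gamma$ rounds, stopped when the adversary chooses. After an episode, for an integer $s\ge1$, let $V[s]$ be the set of $h\in V$ whose total loss in the episode is at least $s$ below the learner's.

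**Definition 5.** Set $\mathrm{EL}_\gamma(\emptyset)=-\infty$, and declare $\mathrm{EL}_\gamma(V)\ge w$ for all non-empty $V$ and integers $w\le0$. For an integer $w\ge1$, declare $\mathrm{EL}_\gamma(V)\ge w$ if the adversary has a strategy for a $\gamma$-episode which ensures that
$$\mathrm{EL}_\gamma(V[s])\ge w-s\quad\text{for some integer }s\ge1 .$$
The *episodic Littlestone dimension* is the supremum of these lower bounds. We write $\mathrm{EL}_\gamma=\mathrm{EL}_\gamma(\mathbb H)$.

Both dimensions are nonincreasing in $\gamma$.

### 2.1 Background

Each dimension has an analogue of the Standard Optimal Algorithm of Littlestone (1988). Suppose $0\le \mathrm{SM}_\gamma(V)<\infty$. By Definition 4, for each $x$ there is a prediction $p=\mathrm{SOA}_\gamma(V,x)$ such that
$$\mathrm{SM}_\gamma(V^\gamma_{x,p,y})<\mathrm{SM}_\gamma(V)\quad\text{for all }y.\tag{2}$$
Conversely, $\mathrm{SM}_\gamma\le d$ whenever there is an algorithm that no single concept can beat by $\gamma$ on each of the first $d+1$ rounds.

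Games of bounded length and perfect information are determined. Hence, if $0\le\mathrm{EL}_\gamma(V)<\infty$, the learner has an *episode strategy for $V$* such that, whenever the episode stops,
$$\mathrm{EL}_\gamma(V[s])\le\mathrm{EL}_\gamma(V)-s\quad\text{for all }s\ge1.\tag{3}$$

We use three standard bounds on the relative entropy between Bernoulli distributions. For $0<a\le1/2$,
$$\mathrm{kl}(0\|a)\le2a,\qquad \mathrm{kl}(b\|a)\le \frac{2(b-a)^2}{a},\qquad \mathrm{kl}(b\|a)\le b\ln\frac ba\ \text{ if }b\ge a.\tag{4}$$

## 3. Agnostic Online Learning with Arbitrary Bounded Losses

This section proves Theorem 1. Fix the horizon $T$. For algorithms or concepts $f,g$ and $\lambda\ge0$, define
$$N_\lambda(f,g)=\sum_t\big(u_t+\lambda u_t^2\big),\qquad u_t=\ell_t(f)-\ell_t(g).$$
Thus $N_0(f,g)$ is the regret of $f$ against $g$. Since $(a+b)^2\le2a^2+2b^2$,
$$N_\lambda(f,h)\le N_{2\lambda}(f,g)+N_{2\lambda}(g,h).\tag{5}$$

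A *prior* is a distribution on an indexed family of algorithms. We require that on each finite sequence the family shows only finitely many behaviors, each on a measurable set of indices. Every mixture below is then a finite convex combination.

Our aggregation step is the Prod algorithm (Cesa-Bianchi, Mansour, and Stoltz, 2007), run relative to a baseline as in Sani, Neu, and Lazaric (2014). It is important that we keep a quadratic term on the left-hand side.

**Lemma 6.** *Let $r$ be an algorithm, $\pi$ a prior, and $0<\eta\le1/2$. There is an algorithm $\mathbb A$ such that, on every sequence and for every distribution $\rho$ on the indices,*
$$N_{\eta/3}(\mathbb A,r)\le\mathbb E_{f\sim\rho}N_\eta(f,r)+\mathrm{KL}(\rho\|\pi)/\eta .$$

**Proof.** Let $v_t(f)=\ell_t(f)-\ell_t(r)$. On round $t$, the algorithm mixes the predictions according to $\pi$ reweighted by $\prod_{s<t}(1-\eta v_s(f))$. By induction,
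$$\prod_t(1-\eta v_t(\mathbb A))=\mathbb E_{f\sim\pi}\prod_t(1-\eta v_t(f)).$$
Take logarithms and use $\ln\mathbb E_\pi e^\phi\ge\mathbb E_\rho\phi-\mathrm{KL}(\rho\|\pi)$. The claim follows from $z+z^2/3\le-\ln(1-z)\le z+z^2$, which holds for $|z|\le1/2$. ∎

### 3.1 Chaining

A *randomized expert* is an algorithm that may make finitely many random draws, each from a finite set, after every round. The probabilities may depend on the examples seen and on earlier draws. Generating the draws from independent uniform seeds turns the expert into a prior indexed by the seeds.

Given a sequence and a concept $h$, a *steering* is another rule for making these draws, which may depend on $h$. Steerings appear only in the analysis. The *cost* of a steering is the relative entropy of the steered law of the draws from their original law. By the chain rule, this is the steered expectation of the sum of the one-step relative entropies. Reweighting the seeds by the likelihood ratio gives a distribution $\rho$ for which $\mathrm{KL}(\rho\|\pi)$ equals the cost.

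**Definition 7.** A problem has a *$(\gamma,D)$-cover with constant $C_0$* if for every $\kappa\in(0,1/4]$ there is a randomized expert $f$ with the following property. For every sequence of length at most $T$ and every $h\in\mathbb H$, there is a steering, of cost $K$, under which
$$\mathbb E\,N_{1/2}(f,h)+K/\kappa\le C_0\,(\gamma T+D/\kappa).$$

Given $\gamma_0\in(0,1]$, put
$$\gamma_j=256^{-j}\gamma_0,\qquad F_j(D)=\min\big\{\gamma_jT,\sqrt{\gamma_jTD}\big\}.$$

**Lemma 8.** *Suppose an algorithm $f_0$ always satisfies $\ell_t(f_0)-\ell_t(h)\le\gamma_0$ for all $h\in\mathbb H$. Let $1\le D_1\le D_2\le\dots\le\infty$. Suppose the problem has a $(\gamma_j,D_j)$-cover with constant $C_0\ge1$ whenever $D_j<\infty$. Then*
$$R_T\le C\,C_0\sum_{j\ge1}F_j(D_j).$$

**Proof.** Set $\eta_0=0$ and $\eta_j=\sqrt{D_j/(\gamma_jT)}$, so that $\eta_{j+1}\ge16\eta_j$. Let $m$ be the largest index with $\eta_m\le1/8$. For $1\le j\le m$, let $\pi_j$ be the prior of the $j$th cover with $\kappa=\eta_j^2$. Let $\pi_0$ be the point mass at $f_0$.

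For each expert $r$ of $\pi_j$, we define an algorithm $\mathbb A_j[r]$ by downward induction. Set $\mathbb A_m[r]=r$. For $j<m$, apply Lemma 6 with baseline $r$ and rate $\eta_{j+1}$. The prior chooses $r$ with probability $1/2$, and otherwise chooses $\mathbb A_{j+1}[r']$ with $r'\sim\pi_{j+1}$. Our learner is $\mathbb A_0[f_0]$.

Fix a sequence and a concept $h$. Let $\rho_j$ be the steered distribution at level $j$ and $K_j$ its cost. At level $0$, take $\rho_0=\pi_0$ and read all terms containing $K_0$ as zero. With $r\sim\rho_j$, define
$$U_j=\mathbb E\,N_0(r,h),\qquad V_j=\mathbb E\sum_t(\ell_t(r)-\ell_t(h))^2,\qquad S_j=\mathbb E\,N_{2\eta_j}(\mathbb A_j[r],h).$$
The regret against $h$ is $S_0$. Put $Z_j=V_j/2+K_j/\eta_j^2$ and $B_j=2C_0\gamma_jT$. The covers give
$$U_j+Z_j\le B_j.\tag{6}$$
This also holds for $j=0$, because $u+u^2/2$ is increasing on $[-1,1]$.

Let $j<m$ and $\eta=\eta_{j+1}$. Since $2\eta_j\le\eta/6$, inequality (5) gives
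$$N_{2\eta_j}(\mathbb A_j[r],h)\le N_{\eta/3}(\mathbb A_j[r],r)+N_{\eta/3}(r,h).$$
We bound the first term on the right by Lemma 6 in two ways.

First compare with $f=\mathbb A_{j+1}[r']$, where $r'\sim\rho_{j+1}$, and use $N_\eta(f,r)\le N_{2\eta}(f,h)+N_{2\eta}(h,r)$. The linear parts of $N_{2\eta}(h,r)$ and $N_{\eta/3}(r,h)$ cancel, so
$$S_j\le S_{j+1}+3\eta_{j+1}V_j+(K_{j+1}+1)/\eta_{j+1}.\tag{7}$$
Comparing instead with $r$ itself gives
$$S_j\le U_j+V_j/4+1/\eta_{j+1}.\tag{8}$$
At the last level we have $S_m\le U_m+V_m/4$ directly.

Let $i$ be the first index with $Z_i>2B_i$, or $i=m$ if there is none. Apply (7) for $j<i$, and then apply (8) or the bound on $S_m$ at level $i$. This yields
$$S_0\le\sum_{j<i}\Big(3\eta_{j+1}V_j+\frac{K_j}{\eta_j}\Big)+\sum_{j=1}^m\frac1{\eta_j}+\Big(U_i+\frac{V_i}4+\frac{K_i}{\eta_i}\Big).$$
By (6), the last bracket is at most $U_i+Z_i/2\le B_i-Z_i/2$. This is negative if $Z_i>2B_i$, and at most $B_m$ otherwise. For $j<i$, we have $V_j\le4B_j$ and $K_j/\eta_j\le2\eta_jB_j$.

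For $1\le j\le m$, we have $F_j(D_j)=\eta_j\gamma_jT=D_j/\eta_j\ge1/\eta_j$. Also $F_{m+1}(D_{m+1})\ge\gamma_{m+1}T/8$. Since $\gamma_j=256\gamma_{j+1}$, substituting these bounds proves the lemma. ∎

We will simplify the resulting sums as follows. Each $F_j$ is subadditive, and $F_{k+i}((i+1)D)\le\sqrt{i+1}\,16^{-i}F_k(D)$. Hence, for any $d_k\in[0,\infty]$,
$$\sum_{j\ge1}F_j\Big(\sum_{k=1}^j(j-k+1)d_k\Big)\le2\sum_{k\ge1}F_k(d_k).\tag{9}$$

### 3.2 The Upper Bound

The cover at level $j$ is a mixture $f=\sum_{k=0}^jc_kf_k$ of experts working at scales $\gamma_0,\dots,\gamma_j$. We use the parameters
$$c_k=(\gamma_j/\gamma_k)^2\ \ (k<j),\qquad c_j=1-\sum_{k<j}c_k,\qquad\theta_k=c_{k-1}/8\ \ (1\le k\le j).$$
They satisfy
$$\sum_{k<j}c_k\gamma_k\le\gamma_j,\qquad\ln(1/\theta_k)\le14(j-k+1).\tag{10}$$
Given $h$ and a steering, write
$$u^k_t=\ell_t(f_k)-\ell_t(h),\qquad P_k=\mathbb E\sum_t(u_t^k)_+,\qquad Q_k=\mathbb E\sum_t(u^k_t)_-.$$
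On $[-1,1]$, the function $u+u^2/2$ is convex and at most $\frac32u_+-\frac12u_-$. Therefore
$$\mathbb E\,N_{1/2}(f,h)\le\sum_{k=0}^jc_k\Big(\frac32P_k-\frac12Q_k\Big).\tag{11}$$
The negative terms will pay for part of the steering.

**Theorem 9.** *Every problem satisfies $R_T\le C\,J_T(\mathrm{SM})$.*

**Proof.** If $\mathrm{SM}_\gamma=0$ for all $\gamma$, then (2) gives $R_T=0$. Otherwise, let $\gamma_1$ be the largest of $256^{-1},256^{-2},\dots$ at which the dimension is positive, and let $\gamma_0=256\gamma_1$. If $\gamma_0=1$, any algorithm serves as $f_0$ in Lemma 8. If not, $\mathrm{SM}_{\gamma_0}=0$, and we take $f_0=\mathrm{SOA}_{\gamma_0}(\mathbb H,\cdot)$.

Let $d_k=\mathrm{SM}_{\gamma_k}$ and $D_j=\sum_{k=1}^j(j-k+1)d_k$. Fix $j$ with $D_j<\infty$, and fix $\kappa\le1/4$.

*The expert.* For $1\le k\le j$, the expert $f_k$ keeps a version space $V$, initially $\mathbb H$. It predicts $p=\mathrm{SOA}_{\gamma_k}(V,x_t)$, or arbitrarily if $V$ is empty. After round $t$ it computes
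$$w^k_t=\big(\ell_t(f_k)-\ell_t(f_{k-1})\big)_++\gamma_{k-1}\ \le\ 2 .$$
With probability $\theta_k\kappa w^k_t$, it replaces $V$ by $V^{\gamma_k}_{x_t,p,y_t}$.

*The steering.* Given $h$, update with probability $\kappa w_t^k$ if $u^k_t\ge\gamma_k$, and never otherwise. Every such update keeps $h$ in $V$. By (2), $f_k$ updates at most $d_k$ times, so
$$\mathbb E\sum_tw^k_t\,\mathbf 1[u^k_t\ge\gamma_k]\le d_k/\kappa.\tag{12}$$

*The error.* The definition of $w_t^k$ gives $u_t^k\le w^k_t+(u^{k-1}_t-\gamma_{k-1})_+$. Thus
$$(u^k_t-\gamma_k)_+\le w^k_t\,\mathbf 1[u^k_t\ge\gamma_k]+(u^{k-1}_t-\gamma_{k-1})_+ .$$
Since $u^0_t\le\gamma_0$, induction on $k$ and (12) give
$$P_k\le\gamma_kT+D_j/\kappa\qquad(0\le k\le j).$$

*The cost.* By (4) and (12), the draws of $f_k$ on rounds with $u^k_t\ge\gamma_k$ cost at most $d_k\ln(1/\theta_k)$ in total. On any other round the draw costs at most $2\theta_k\kappa w^k_t$, and there $w^k_t\le2\gamma_{k-1}+(u_t^{k-1})_-$. By (10),
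$$\frac K\kappa\le\frac{14D_j}\kappa+\frac{\gamma_jT}2+\frac14\sum_{k<j}c_kQ_k .$$

Adding (11), the terms containing $Q_k$ have a nonpositive sum, and we obtain
$$\mathbb E\,N_{1/2}(f,h)+K/\kappa\le16\,(\gamma_jT+D_j/\kappa).$$
Lemma 8 and (9) now give $R_T\le C\sum_kF_k(d_k)$. By monotonicity of the dimension,
$$F_k(d_k)\le2\int_{\gamma_k/2}^{\gamma_k}\min\Big\{T,\sqrt{T\,\mathrm{SM}_\gamma/\gamma}\Big\}\,d\gamma .$$
These intervals are disjoint, which completes the proof. ∎

### 3.3 The Lower Bound

The hard problem runs one binary classification task at each scale. In each task the learner may abstain for a fee proportional to the scale.

**Theorem 10.** *For every nonincreasing $d:(0,1]\to\mathbb N\cup\{0\}$, there is a problem with $\mathrm{SM}_\gamma\le d(\gamma)$ for all $\gamma$ and $R_T\ge J_T(d)/64$ for all $T$.*

**Proof.** Let $n_0=d(1)$, and let $n_k=d(2^{-k})-d(2^{-k+1})$ for $k\ge1$. With $I=\{k:n_k\ge1\}$, define
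$$\mathcal X=\prod_{k\in I}[n_k],\qquad\mathcal Z=\{-1,1,\bot\}^I,\qquad\mathcal Y=(I\times\{-1,1\})\cup\{*\}.$$
The concepts are the maps $x\mapsto(\sigma_k(x_k))_{k\in I}$, for arbitrary $\sigma_k:[n_k]\to\{-1,1\}$. A prediction $z$ always pays the fee $\sum_{k:z_k=\bot}2^{-k-3}$. It pays an additional $1/2$ if $y=(k,s)$ and $z_k=-s$.

*The dimension.* Let $2^{-j-1}<\gamma\le2^{-j}$. Consider the learner that abstains in all coordinates $k>j$, for a total fee below $\gamma$. For each $k\le j$ and $a\in[n_k]$, it stores a sign, predicts with it, and flips it after a mistake. If $h$ beats this learner by $\gamma$ on a round, then the learner made a mistake and $h$ did not. If this happens on every round, each round permanently corrects one stored sign. Thus $\mathrm{SM}_\gamma\le\sum_{k\le j}n_k=d(2^{-j})\le d(\gamma)$.

*The regret.* Fix a finite $I'\subseteq I$, and draw the rounds independently as follows. The coordinates $x_k$ with $k\in I'$ are uniform, and the others are fixed. Independently, each label $(k,s)$ with $k\in I'$ has probability $2^{-k-2}$, and $*$ has the remaining probability. Each coordinate $k\in I'$ then costs the learner $2^{-k-3}$ per round in expectation, whatever it predicts.

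Let $\Sigma_{k,a}$ be the sum of the signs $s$ over the rounds with $x_k=a$ and $y=(k,s)$. Choosing $\sigma_k(a)$ to be the sign of $\Sigma_{k,a}$ shows that the expected regret is at least $\frac14\sum_{k,a}\mathbb E|\Sigma_{k,a}|$.

With $v=2^{-k-1}T/n_k$, we have $\mathbb E\Sigma_{k,a}^2=v$ and $\mathbb E\Sigma_{k,a}^4\le v+3v^2$. Hölder's inequality gives
$$\mathbb E|\Sigma_{k,a}|\ge v/\sqrt{1+3v}\ge\tfrac12\min\{v,\sqrt v\}.$$
Letting $I'$ increase to $I$, we obtain $R_T\ge\frac1{16}\sum_kG_k$, where $G_k=\min\{2^{-k}T,\sqrt{2^{-k}Tn_k}\}$. On the other hand, subadditivity gives
$$J_T(d)\le\sum_{j\ge1}\min\Big\{2^{-j}T,\sqrt{2^{-j}T\,d(2^{-j})}\Big\}\le\sum_k\sum_{j\ge k}2^{-(j-k)/2}G_k\le4\sum_kG_k .$$
∎

Theorems 9 and 10 together prove Theorem 1.

## 4. Worst-Case Regret Versus the Regret of a Given Problem

We first show that the sequential minimax dimension does not determine the regret. The same class, under two standard losses, has dimensions of the same order but different regret exponents.

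**Example 1.** Let $\mathcal X$ be the unit ball of $\ell_2$ and $\mathcal Y=\mathcal Z=[0,1]$. Let $\mathbb H$ consist of the maps $h_w(x)=\frac12+\frac14\langle w,x\rangle$ with $\|w\|\le1$. On $\lfloor1/(16\delta^2)\rfloor$ orthonormal instances, this class realizes every pattern of the values $y_\pm=\frac12\pm\delta$.

Under the absolute loss, online gradient descent gives $R_T=O(\sqrt T)$, and so $\mathrm{SM}_\gamma=O(\gamma^{-2})$ by (1). Orthonormal instances with labels in $\{0,1\}$ give a matching lower bound on the dimension.

Now take the pricing loss $\ell(z,y)=1-z\,\mathbf 1[z\le y]$, where $z$ is a price and $y$ is the buyer's value. Uniform convergence fails: binary search over $y$ at a single unit instance produces every pattern of sales and non-sales.

To bound the dimension for $\gamma\le1/2$, keep a vector $v$ in the unit ball, initially $0$, and post the price $h_v(x)-\gamma/2$. Suppose $h_w$ earns at least $\gamma$ more. If the learner sold, then $\langle w-v,x\rangle\ge2\gamma$. If it did not, then $\langle w-v,x\rangle\le-2\gamma$. Moving $v$ by $\pm2\gamma x$ accordingly, and projecting onto the ball, decreases $\|w-v\|^2$ by at least $4\gamma^2$. So $\mathrm{SM}_\gamma\le1/(4\gamma^2)$.

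Conversely, let $\delta=\gamma\le1/8$ and use orthonormal instances. If the learner prices at most $y_-$ with probability at least $1/2$, the value $y_+$ lets the price $y_+$ beat it by $\gamma$. Otherwise the value $y_-$ lets the price $y_-$ do so. Hence again $\mathrm{SM}_\gamma=\Theta(\gamma^{-2})$, and Theorem 1 gives $R_T=O(T^{2/3})$.

This rate is exact. For $T\ge8$, take $d=\lfloor T^{2/3}\rfloor$ orthonormal instances, $\delta=1/(4\sqrt d)$, and $\lambda=2\delta/y_+$. Present each instance $n=\lfloor1/(2\lambda)\rfloor$ times, which takes at most $d^{3/2}\le T$ rounds. Draw the values independently, equal to $y_-$ with probability $\lambda$ and to $y_+$ otherwise.

No price earns more than $y_-$ in expectation, and the price $y_-$ earns this surely. At each instance, with probability at least $1/2$ all $n$ values are high, and then the price $y_+$ earns $2\delta n$ more. The expected regret is therefore at least $d\delta n\ge d/16$. Thus $R_T=\Theta(T^{2/3})$.

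In this example, the adversary needs about $1/\delta$ rounds to collect a constant amount of regret from one instance. The episodic dimension accounts for this.

**Proof of Theorem 2.** Let $w=\min\{\mathrm{EL}_\gamma,\lfloor\gamma T\rfloor\}$. The adversary follows Definition 5, passing to $V[s]$ after each episode, until the integers $s$ sum to at least $w$. This takes at most $w$ episodes, and hence at most $T$ rounds. Any concept in the final version space beats the learner by at least $w$. This proves the lower bound.

For the upper bound, take $\gamma_0=1$ and $D_j=1+\mathrm{EL}_{\gamma_j}$. Fix $\gamma=\gamma_j$ with $W=\mathrm{EL}_\gamma<\infty$. Let $n=1/\gamma$ and $a=\kappa/4$.

*The expert.* The expert $f$ keeps a version space $V$, initially $\mathbb H$, and a current episode, initially empty. It predicts what the episode strategy for $V$ would predict on $x_t$ at this point of the episode, or arbitrarily if $V$ is empty. After each round, it appends that round to the episode with probability $a$. When the episode has $n$ rounds, it draws $s\in\{0,\dots,n\}$, giving each value probability at least $2^{-s-1}$. It replaces $V$ by $V[s]$ if $s\ge1$, and in either case starts a new episode.

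*The steering.* Let $u_t=\ell_t(f)-\ell_t(h)$. Append round $t$ with probability $a(1+u_t)$. For each episode, take $s=\max\{0,\lfloor\sum u_t\rfloor\}$, where the sum is over that episode. Then $h$ stays in $V$. By (3), the integers $s$ sum to at most $W$, even when we include the unfinished last episode.

In each episode $\sum u_t\le s+1$. The expected number of completed episodes is at most $2a\gamma T$. Taking the expectation of the sum of $u_t$ over all appended rounds gives
$$a\,\mathbb E\sum_t(u_t+u_t^2)\le W+1+2a\gamma T .$$
By (4), the decision to append round $t$ costs at most $2au_t^2$. Each draw of $s$ costs at most $s+1$. So
$$K\le2a\,\mathbb E\sum_tu_t^2+W+2a\gamma T .$$
Combining the two displays,
$$\mathbb E\,N_{1/2}(f,h)+K/\kappa\le5\big(\gamma T+(W+1)/\kappa\big).$$
Lemma 8, with the comparison of sum and integral used for Theorem 9, gives $R_T\le C\,J_T(1+\mathrm{EL})$.

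*The rates.* Fix $p>1$, and let $\gamma^*=T^{-1/(p+1)}$. If $\mathrm{EL}_\gamma=O(\gamma^{-p})$, the upper bound gives $R_T=O(\gamma^*T)$. If $\mathrm{EL}_\gamma=\Omega(\gamma^{-p})$, the lower bound at $\gamma^*$ gives $R_T=\Omega(\gamma^*T)$.

Conversely, suppose $R_T=O(T^{p/(p+1)})$. Every integer $1\le w\le\mathrm{EL}_\gamma$ satisfies $w\le R_{\lceil w/\gamma\rceil}=O((w/\gamma)^{p/(p+1)})$. So $\mathrm{EL}_\gamma=O(\gamma^{-p})$.

Suppose in addition that $R_T=\Omega(\gamma^*T)$. For a sufficiently large constant $b$, the scales outside $[\gamma^*/b,b\gamma^*]$ contribute at most $R_T/2$ to $C\,J_T(1+\mathrm{EL})$. The remaining scales contribute at most $2C\sqrt{b\gamma^*T(1+\mathrm{EL}_{\gamma^*/b})}$. Hence $\mathrm{EL}_{\gamma^*/b}=\Omega(\gamma^*T)=\Omega((\gamma^*)^{-p})$. Monotonicity extends this to all small $\gamma$. ∎

### 4.1 Zero-One Losses

For a zero-one loss, the loss of a coarse expert predicts the loss of the comparator exactly on most rounds. This lets us feed a realizable learner $n$ examples at a steering cost of only about $\gamma n$.

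**Proof of Theorem 3.** On a realizable sequence the regret equals the total loss, so $M_T\le R_T$.

Let $n(\gamma)$ be the least $n\ge1$ with $M_n<\gamma n$, or $\infty$ if there is none. Take
$$\gamma_0=1,\qquad m_k=\gamma_kn(\gamma_k),\qquad D_j=1+\sum_{k=1}^j(j-k+1)m_k.$$
Fix $j$ with $D_j<\infty$. For $1\le k\le j$, take a learner whose loss on realizable sequences of length at most $n(\gamma_k)$ is at most $m_k$, and restart it every $n(\gamma_k)$ rounds. The resulting algorithm $\mathbb B_k$ satisfies
$$\sum_t\big(\ell_t(\mathbb B_k)-\gamma_k\big)\le m_k\tag{13}$$
on realizable sequences of every length.

*The expert.* We use the mixture and notation of Section 3.2, with $f_0$ arbitrary. For $k\ge1$, the expert $f_k$ predicts as $\mathbb B_k$ would after the examples it has been fed. Call round $t$ *$k$-accepted* if $\ell_t(f_i)\le1/2$ for all $1\le i\le k$. In particular, every round is $0$-accepted. Each $(k-1)$-accepted round is fed to $f_k$ with probability $\theta_k\kappa$, and no other round is.

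*The steering.* Let $G=\{t:\ell_t(h)=0\}$. Feed a $(k-1)$-accepted round $t$ to $f_k$ with probability

- $0$, if $t\notin G$;
- $\theta_k\kappa$, if $t\in G$ and $t$ is $k$-accepted;
- $\kappa$, if $t\in G$ and $t$ is not $k$-accepted.

Let $a_k$ be the expected loss of $f_k$ on rounds of the second kind. Let $b_k$ be the expected number of rounds of the third kind. The fed sequence is realizable, and $\ell_t(f_k)-\gamma_k\ge1/4$ on rounds of the third kind. Taking expectations in (13) gives $\theta_k\kappa(a_k-\gamma_kT)+\kappa b_k/4\le m_k$. Therefore
$$a_k\le\gamma_kT+\frac{m_k}{\theta_k\kappa},\qquad b_k\le\frac{4m_k}\kappa+4\theta_k\gamma_kT .$$
Write $\Lambda=\gamma_jT+D_j/\kappa$. Since $c_k/\theta_k\le8\cdot256^2$ and $\theta_k\gamma_k\le256^{-(j-k)}\gamma_j$, these bounds and (10) imply
$$\sum_{k=1}^jc_ka_k\le C\Lambda,\qquad\sum_{k=1}^j(j-k+1)b_k\le C\Lambda .\tag{14}$$

*The error.* Outside $G$ we have $u^k_t\le0$. Hence $P_k\le a_k+\sum_{i\le k}b_i$ for $k\ge1$. Also $c_0P_0\le\gamma_jT$. By (14), $\sum_kc_kP_k\le C\Lambda$.

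*The cost.* Rounds of the second kind cost nothing. Each round of the third kind costs at most $\kappa\ln(1/\theta_k)$, and each round of the first kind costs at most $2\theta_k\kappa$. For $k\ge2$, a round of the first kind has $(u_t^{k-1})_-\ge1/2$, so there are at most $2Q_{k-1}$ of them in expectation. For $k=1$, their total cost is at most $2\theta_1\kappa T\le\kappa\gamma_jT$. By (10) and (14),
$$K/\kappa\le C\Lambda+\frac12\sum_{k<j}c_kQ_k .$$
Adding (11) shows that the problem has a $(\gamma_j,D_j)$-cover with a universal constant.

By Lemma 8, inequality (9), and the monotonicity of $n(\gamma)$,
$$R_T\le C\sqrt T+C\sum_k\gamma_k\sqrt{T\min\{T,n(\gamma_k)\}}\le C\sqrt T\int_0^1\sqrt{\min\{T,n(\gamma)\}}\,d\gamma .$$
Every $n<n(\gamma)$ satisfies $\gamma\le M_n/n$. The integrand is therefore at most $1+\sum_{n\le T}n^{-1/2}\,\mathbf 1[\gamma\le M_n/n]$, and integrating completes the proof. ∎

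Every exponent in Theorem 3 between $0$ and $1$ occurs.

**Example 2.** Fix $p>0$, and let $k$ range over $2,4,8,\dots$. The instances are the pairs $(k,a)$ with $a\in[\lceil k^p\rceil]$. The predictions are the pairs $(k,c)$ with $c\in\{+,-\}\cup[k]$. The concepts are all maps sending each $(k,a)$ to $(k,+)$ or $(k,-)$. A label is a set of correct predictions of the form $\{k\}\times(S\cup([k]\setminus\{i\}))$, where $\emptyset\ne S\subseteq\{+,-\}$ and $i\in[k]$.

A learner can memorize signs for $k\le k^*$ and predict uniformly from $[k]$ for larger $k$. This gives $M_T=O((k^*)^p+T/k^*)$.

For the lower bound, the adversary fixes $k$. If the learner puts mass at least $1/2$ on the two signs, the adversary declares only the lighter sign correct and moves to a new instance. This costs the learner at least $1/4$. Otherwise it declares both signs correct and excludes the heaviest $i$, which costs at least $1/(2k)$. So $M_T\ge\min\{k^p/4,\ T/(2k)\}$.

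Thus $M_T=\Theta(T^{p/(p+1)})$. For $p>1$, Theorem 3 shows that the agnostic regret has the same order.
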